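\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1\vert #2\rangle}
\newcommand{\kb}[2]{\lvert #1\rangle\!\langle #2\rvert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dnorm}[1]{\lVert #1\rVert_{\diamond}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Real}{Re}
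\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}

\title{A short proof of query-optimal unitary estimation\\ in diamond distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haah, Kothari, O'Donnell, and Tang showed that a unitary channel on a $d$-dimensional
qudit can be estimated to diamond-norm error $\eps$ with $O(d^2/\eps)$ queries, one qudit,
and polynomial time. We give a short, self-contained proof of their theorem with all of its
guarantees. A linear estimator, controlled by one concentration bound, recovers all the
columns of the unitary with a common phase. A telescoping sum of channels then justifies
their bootstrap to Heisenberg scaling. The proof needs no phase alignment, median trick, or
Lie geometry, and it improves the cost of failure probability $\eta$ on one qudit to
$O(d(d+\log(1/\eta))/\eps)$ queries. We also reprove the matching $\Omega(d^2/\eps)$ lower
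bound, with inverse and controlled queries allowed, by truncating a power series and
counting dimensions.
\end{abstract}

\tableofcontents

\section{Introduction}

To characterize a noiseless quantum device is to learn a unitary matrix from experiments.
The diamond norm is the natural way to score the result, since it bounds the effect of
substituting the estimate for the device in any later experiment. Haah, Kothari, O'Donnell,
and Tang~\cite{HKOT23} determined how many uses of the device this task requires, and
showed that the optimum can be reached without any ancilla. This paper gives simpler proofs
of their results.

Write $\UU(d)$ for the group of $d\times d$ unitaries and $\calU(U)$ for the channel
$\rho\mapsto U\rho U^\dagger$. For $U,V\in\UU(d)$, put
\[
  D(U,V)=\dnorm{\calU(U)-\calU(V)}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Given $\eps>0$, $\eta\in(0,1)$, and a black box for $\calU(Z)$, where $Z\in\UU(d)$ is
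unknown, one can compute a random unitary $\widehat Z$ with the following guarantees.
\begin{enumerate}
\item \textup{(Queries)} The black box is used $O(d(d+\log(1/\eta))/\eps)$ times.
\item \textup{(Space)} The only quantum register is one $d$-dimensional qudit. Every
experiment is a computational-basis measurement of a state $V_2(ZV_1)^pV_0\ket0$, for an
adaptively chosen integer $p\ge1$ and unitaries $V_0,V_1,V_2$.
\item \textup{(Time)} With the qudit stored in $\lceil\log_2 d\rceil$ qubits, the number of
other one- and two-qubit gates and the classical running time are
$\poly(d,1/\eps,\log(1/\eta))$.
\item \textup{(Error of the estimate)} $\E[D(\widehat Z,Z)^2]\le\eps^2$, and
$\Pr[D(\widehat Z,Z)\le\eps]\ge1-\eta$.
\item \textup{(Error of the average channel)}
$\dnorm{\E[\calU(\widehat Z)]-\calU(Z)}\le\eps^2$.
\end{enumerate}
\end{theorem}

\noindent
Taking $\eta=1/3$ gives the main theorem of that paper, \cite[Theorem~1.1]{HKOT23}.
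We also prove its companion, \cite[Theorem~1.2]{HKOT23}, with an explicit constant.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$ and $0<\eps<1/8$. Suppose an algorithm makes at most $Q$ queries to $Z$,
$Z^\dagger$, and their controlled versions, and for every $Z\in\UU(d)$ outputs a unitary
$\widehat Z$ with $D(\widehat Z,Z)<\eps$ with probability at least $2/3$.
Then $Q\ge(d-1)^2/(1260\,\eps)$.
\end{theorem}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a
matrix, and $\norm{\cdot}_1$ for the trace norm. The computational basis is
$\ket0,\dots,\ket{d-1}$; other kets need not be normalized. The identity matrix is $I$ and
the identity channel is $\mathrm{id}$. Logarithms are natural unless a base is shown.
As in~\cite{HKOT23}, classical computation is idealized: we treat real arithmetic, random
sampling, and matrix diagonalization as exact.

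\subsection{Preliminaries: Working in diamond norm}\label{sec:prelim}

The diamond norm $\dnorm{\Phi}$ is the supremum of $\norm{(\Phi\otimes\mathrm{id})(X)}_1$
over all ancillas and all operators $X$ with $\norm{X}_1\le1$. It is submultiplicative and
equals $1$ on channels~\cite[Chapter~3]{Wat18}. Hence $D$ obeys the triangle inequality, is
at most $2$, ignores global phases, and is invariant under left and right multiplication.
In particular,
\begin{equation}\label{eq:power}
  D(U^k,I)\le k\,D(U,I)\qquad(k=0,1,2,\dots).
\end{equation}
We need two more facts. Their proofs take a few lines each and are in
Appendix~\ref{app:deferred}.

\begin{proposition}\label{prop:norms}
Let $U,V\in\UU(d)$.
\textup{(a)} $D(U,V)\le2\norm{U-V}$.
\textup{(b)} If $1$ is an eigenvalue of $V^\dagger U$, then $\norm{U-V}\le D(U,V)$.
\end{proposition}

\begin{proposition}\label{prop:mixing}
If $U$ is a random unitary and $R$ is an independent Haar-random unitary, then
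$\dnorm{\E[\calU(RUR^\dagger)]-\mathrm{id}}\le2\E[D(U,I)^2]$.
\end{proposition}

Beyond linear algebra and elementary probability, we quote only three standard results.
\begin{description}
\item[Moments \cite{Har13}.] For a uniformly random unit vector $\ket g\in\CC^d$,
\begin{equation}\label{eq:haar}
  \E\bigl[\kb gg^{\otimes k}\bigr]=\frac{\sum_{\pi}P_\pi}{d(d+1)\cdots(d+k-1)},
\end{equation}
where $P_\pi$ ranges over the $k!$ permutations of the tensor factors.
\item[Nets {\cite[Corollary~4.2.13]{Ver18}}.] The unit sphere of $\CC^d$ contains a
$\gamma$-net with at most $(1+2/\gamma)^{2d}$ points.
\item[Synthesis \cite{BBC+95}.] From the matrix of an $n$-qubit unitary one can compute, in
time $2^{O(n)}$, an ancilla-free circuit for it with $2^{O(n)}$ one- and two-qubit gates.
\end{description}

\subsection{Prior work}

\paragraph{Comparison to \cite{HKOT23}.}
The original proof builds a constant-accuracy algorithm and then bootstraps it. Its base
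algorithm runs pure state tomography on every column, arranges for the column errors to be
Haar-random, and bounds their combined effect by random matrix theory. Each column is then
known only up to its own phase, so the procedure is repeated in the Fourier basis and the
phases are recovered from medians of ratios. Another median argument raises the confidence.
The bootstrap is analyzed through geodesic distance on the projective unitary group and
Lipschitz estimates for the matrix exponential and logarithm.

We keep the bootstrap algorithm of~\cite{HKOT23}: recenter at the current estimate, take a
power, estimate it, and take a root. We also keep its schedule of failure probabilities and
its observation that late failures do little damage. We replace the whole base algorithm,
and the whole geometric analysis. No lemma of~\cite{HKOT23} is assumed.

\paragraph{Later algorithms.}
Mele and Bittel~\cite{MB25} obtain a base algorithm from tomography of the Choi state, which
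needs a second qudit, and combine it with the same bootstrap. The bootstrap has also been
applied to structured families of unitaries~\cite{GL25,CZ26}. He, Li, and
Yang~\cite{HLY26} reach $O(d^2/\eps)$ with parallel queries. Schmidhuber and
Harrow~\cite{SH26} reach $O(d(d+\log(1/\eta))/\eps)$ with parallel queries, and prove this
optimal when only $Z$ itself can be queried. These parallel algorithms use many qudits.
Theorem~\ref{thm:upper} attains the same bound on one qudit, where~\cite{HKOT23} gives
$O(d^2\log(1/\eta)/\eps)$. The ancilla-free nonadaptive algorithm of Zheng, Wang, Yu, and
Zhang~\cite{ZWYZ26} starts from the base algorithm of~\cite{HKOT23} and uses
$O(\min\{d^2/\eps^2,d^{5/2}/\eps\})$ queries.

\paragraph{Sources of our techniques.}
Writing a matrix unit as a combination of pure states is the starting point of standard
process tomography~\cite{CN97}. Baldwin, Kalev, and Deutsch~\cite{BKD14} used superpositions
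with one fixed basis vector to determine a unitary from exact data. Our single-measurement
estimator, and the method of bounding its moments and passing to a net, come from
Gu\c{t}\u{a}, Kahn, Kueng, and Tropp~\cite{GKKT20}; the estimator is also known as a
classical shadow~\cite{HKP20}. Proposition~\ref{prop:mixing} is a form of the mixing lemma
of Campbell~\cite{Cam17} and Hastings~\cite{Has17}, and the use of symmetrization to obtain
item~5 follows~\cite{YRC20,HKOT23}.

\paragraph{Prior work on lower bounds.}
The lower bound in~\cite{HKOT23} combines a packing of reflections, a postselected
simulation of fractional queries, and a representation-theoretic bound on channel
discrimination. A shorter proof for forward queries appears in~\cite{MB25}. Our proof uses
the dimension count of Farhi, Goldstone, Gutmann, and Sipser~\cite{FGGS99} after truncating
a power series. Shin and Tong~\cite{ST26} used this combination for Hamiltonian learning;
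we apply it to an operator-norm ball of Hamiltonians.

\subsection{Techniques}

\paragraph{One phase for all columns.}
Let $W$ be an unknown unitary with columns $\ket{w_j}=W\ket j$. The channel $\calU(W)$ does
not determine $\ket{w_j}$, but it does determine
\[
  \calU(W)(\kb j0)=\kb{w_j}{w_0},
\]
and this matrix has an unbiased linear estimator. Applying these $d$ matrices to a single
vector $\ket u$ gives the columns of $\ip{w_0}{u}\,W$. All columns carry the same scalar,
so there are no relative phases to find. One concentration bound controls the error for all
$\ket u$ simultaneously, which lets us choose $\ket u$ from the same data. Its tail is
exponential, so the confidence needs no separate amplification.

\paragraph{A bootstrap without geometry.}
The bootstrap needs to know that, near the identity, taking $p$th powers expands distances
by a factor of order $p$. We prove this for the channels themselves, which have no global
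phase. The difference $\calA^p-\calB^p$ telescopes into $p$ terms, and each is close to
$\calA-\calB$.

\paragraph{Lower bound.}
If $Z=e^{\ii H}$ with $\norm H=O(\eps)$, then the state after $Q$ queries is close to a
polynomial of degree $O(\eps Q)$ in the entries of $H$. Distinguishing $2^{\Omega(d^2)}$
choices of $H$ forces this degree to be $\Omega(d^2)$.

\subsection{Discussion}

We have not optimized constants. The experiments still contain generic $d$-dimensional
unitaries, so our proof makes no progress on the question, raised in~\cite{HKOT23}, of
reducing their depth to $\poly(\log d,1/\eps)$.

\section{\texorpdfstring{Base tomography by linear inversion}{Base tomography by linear inversion}}
\label{sec:base}

\begin{theorem}\label{thm:base}
Given $\xi,\eta\in(0,1)$ and a black box for $\calU(W)$, where $W\in\UU(d)$, one can compute
a unitary $U$ such that $D(U,W)\le\xi$ with probability at least $1-\eta$. The procedure
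runs $O(d(d+\log(1/\eta))/\xi^2)$ experiments. Each is a computational-basis measurement of
a state $CWC'\ket0$, for known unitaries $C,C'$.
\end{theorem}

A \emph{snapshot} of a unit vector $\ket\psi$ is obtained as follows. Apply a Haar-random
unitary $C$ to $\ket\psi$ and measure in the computational basis. If the outcome is $b$,
record
\[
  X=(d+1)\kb\phi\phi-I,\qquad\text{where }\ket\phi=C^\dagger\ket b .
\]
The next lemma, proved in Section~\ref{sec:ancillary}, is all we need to know about
snapshots.

\begin{lemma}\label{lem:snapshot}
A snapshot $X$ of $\ket\psi$ has mean $\kb\psi\psi$. For any $\ket x,\ket z\in\CC^d$ with
$s=\norm x\norm z\le1/2$,
\[
  \E\exp\bigl(\Real\bra x(X-\E X)\ket z\bigr)\le\exp(8s^2).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
Put $\tau=\xi/12$ and $m=\lceil256(16d+\log(1/\eta))/\tau^2\rceil$, and write
$\ket{w_j}=W\ket j$.

\emph{The algorithm.}
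For $0\le j<d$ and each cube root of unity $\omega$, let
$\ket{v_{j\omega}}=\ket j+\omega\ket0$. These vectors are nonzero, even when $j=0$.
Expanding the outer products gives
\begin{equation}\label{eq:polar}
  \kb j0=\frac13\sum_\omega\omega\,\kb{v_{j\omega}}{v_{j\omega}}
        =\sum_\omega c_{j\omega}\kb{\psi_{j\omega}}{\psi_{j\omega}},
\end{equation}
where $\ket{\psi_{j\omega}}=\ket{v_{j\omega}}/\norm{v_{j\omega}}$ and
$c_{j\omega}=\omega\norm{v_{j\omega}}^2/3$. The three numbers $\abs{c_{j\omega}}$ are
$\frac23,\frac23,\frac23$ if $j\ne0$ and $\frac43,\frac13,\frac13$ if $j=0$. In both cases
$\sum_\omega\abs{c_{j\omega}}^2\le2$.

Take $m$ independent snapshots $X_{j\omega1},\dots,X_{j\omega m}$ of each state
$W\ket{\psi_{j\omega}}$, for a total of $3dm$ experiments, and form
\[
  S_j=\frac1m\sum_{\omega,t}c_{j\omega}X_{j\omega t}.
\]
By~\eqref{eq:polar}, $\E S_j=\kb{w_j}{w_0}$. Let $\ket u$ be a unit vector maximizing
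$\norm{S_0\ket u}$, and let $M$ be the matrix whose $j$th column is $S_j\ket u$. Compute a
singular value decomposition $M=U_1\Sigma U_2^\dagger$ and output $U=U_1U_2^\dagger$.

\emph{Concentration.}
For $x,y,z\in\CC^d$, define
\[
  \Delta(x,y,z)=\sum_j y_j\,\bra x\bigl(S_j-\kb{w_j}{w_0}\bigr)\ket z,
\]
and let $\mu$ be the maximum of $\abs\Delta$ over unit vectors $x,y,z$. We claim that
$\mu\le\tau$ with probability at least $1-\eta$.

Fix unit vectors $x,y,z$ and put $\lambda=\tau/64$. Apply Lemma~\ref{lem:snapshot} to
$X_{j\omega t}$, with $\lambda y_jc_{j\omega}\ket z$ in place of $\ket z$; its norm is less
than $1/2$. By independence,
\[
  \E\exp(\lambda m\Real\Delta)
  \le\exp\Bigl(8m\lambda^2\sum_{j,\omega}\abs{y_jc_{j\omega}}^2\Bigr)
  \le\exp(16m\lambda^2).
\]
Markov's inequality now gives
$\Pr[\Real\Delta\ge\tau/2]\le\exp(16m\lambda^2-\lambda m\tau/2)=\exp(-m\tau^2/256)$.

Take a $\frac16$-net of the unit sphere with at most $13^{2d}$ points. Some triple of unit
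vectors has $\Real\Delta=\mu$, since a phase can be absorbed into $y$. The form $\Delta$ is
real-linear in each argument, so moving the three arguments to the net one at a time changes
it by at most $3\cdot\mu/6$. Thus some triple in the net has $\Real\Delta\ge\mu/2$, and
\[
  \Pr[\mu>\tau]\le13^{6d}\exp(-m\tau^2/256)\le\eta,
\]
because $13^6<e^{16}$.

\emph{Accuracy.}
Suppose $\mu\le\tau$. Taking $y=\ket0$ shows that $\norm{S_0-\kb{w_0}{w_0}}\le\tau$, so
\[
  1-\tau\le\norm{S_0}=\norm{S_0\ket u}\le\abs{\ip{w_0}u}+\tau .
\]
Hence $\ip{w_0}u$ is within $2\tau$ of a complex number $\zeta$ of modulus $1$. Taking $z=u$
shows that $\norm{M-\ip{w_0}u\,W}\le\tau$. Therefore $\norm{M-\zeta W}\le3\tau$. In
particular, every singular value of $M$ is within $3\tau$ of $1$, so $\norm{U-M}\le3\tau$.
By Proposition~\ref{prop:norms}(a), $D(U,W)\le2\norm{U-\zeta W}\le12\tau=\xi$.
\end{proof}

\subsection{Ancillary result: A single snapshot}\label{sec:ancillary}

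\begin{proof}[Proof of Lemma~\ref{lem:snapshot}]
Let $\ket g$ be a uniformly random unit vector. Each of the $d$ vectors $C^\dagger\ket b$ is
distributed as $\ket g$, so by the Born rule $\ket\phi$ has density $d\abs{\ip g\psi}^2$
with respect to the law of $\ket g$. The case $k=2$ of~\eqref{eq:haar} then gives
$\E\kb\phi\phi=(I+\kb\psi\psi)/(d+1)$, that is, $\E X=\kb\psi\psi$.

Put $Y=(d+1)\Real(\ip x\phi\ip\phi z)$, so that $\Real\bra x(X-\E X)\ket z=Y-\E Y$.
By~\eqref{eq:haar}, every unit vector $\ket a$ satisfies
$\E\abs{\ip ag}^{2k+2}=(k+1)!/(d(d+1)\cdots(d+k))$. H\"older's inequality, with exponents
$\frac{2k+2}k,\frac{2k+2}k,k+1$, therefore gives
\[
  \E\abs Y^k
  \le d(d+1)^k\,\E\bigl[\abs{\ip xg}^k\abs{\ip zg}^k\abs{\ip\psi g}^2\bigr]
  \le\frac{d(d+1)^k\,(k+1)!}{d(d+1)\cdots(d+k)}\,s^k\le(k+1)!\,s^k .
\]
Since $s\le1/2$ and $\sum_{k\ge2}(k+1)2^{2-k}=8$, we conclude that
\[
  \E e^Y\le1+\E Y+\sum_{k\ge2}(k+1)s^k\le1+\E Y+8s^2\le\exp(\E Y+8s^2).\qedhere
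\]
\end{proof}

\section{\texorpdfstring{Bootstrap to $O(d^2/\eps)$ queries}{Bootstrap to Heisenberg scaling}}

\subsection{Key lemma: Powers and roots of channels}

For $U\in\UU(d)$ and an integer $p\ge1$, define $\mathrm{root}_p(U)$ as follows. Pick an
eigenvalue $\zeta$ of $U$, write $U=\zeta e^{\ii H}$ with $H$ Hermitian and
$\norm H\le\pi$, and set $\mathrm{root}_p(U)=e^{\ii H/p}$. The $p$th power of this matrix
equals $U$ up to a phase. The choices made in the definition will not matter.

\begin{lemma}\label{lem:key}
Let $U,A,B\in\UU(d)$ and let $p\ge1$ be an integer.
\begin{enumerate}
\item[\textup{(a)}] $D(\mathrm{root}_p(U),I)\le\frac\pi p\,D(U,I)$.
\item[\textup{(b)}] If $D(A,I)+D(B,I)\le\frac1p$, then $D(A,B)\le\frac2p\,D(A^p,B^p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\abs\theta\le\pi$ we have
$\abs{e^{\ii\theta/p}-1}\le\abs\theta/p\le\frac\pi{2p}\abs{e^{\ii\theta}-1}$. The matrix
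$e^{\ii H}$ has eigenvalue $1$, so the two parts of Proposition~\ref{prop:norms} give
\[
  D(e^{\ii H/p},I)\le2\norm{e^{\ii H/p}-I}\le\tfrac\pi p\norm{e^{\ii H}-I}
  \le\tfrac\pi p\,D(U,I).
\]

(b) Write $\calA=\calU(A)$, $\calB=\calU(B)$, $a=D(A,I)$, and $b=D(B,I)$. We have
\[
  \calA^p-\calB^p=\sum_{k=0}^{p-1}\calA^k(\calA-\calB)\calB^{p-1-k}.
\]
By submultiplicativity and~\eqref{eq:power}, the $k$th term is within
$(ka+(p-1-k)b)\,D(A,B)$ of $\calA-\calB$ in diamond norm. Summing over $k$ gives
\[
  D(A^p,B^p)\ge\Bigl(p-\frac{p(p-1)}2(a+b)\Bigr)D(A,B)\ge\frac p2\,D(A,B).\qedhere
\]
\end{proof}

\subsection{The bootstrap and the main theorem}

The following is the bootstrap of~\cite{HKOT23}, run with our base algorithm and our choice
of root.

\begin{quote}
\textbf{Algorithm 1.} Set $T=\lceil\log_2(15/\eps)\rceil$ and $Z_0=I$.
For $j=0,\dots,T$:
\begin{enumerate}
\item Let $p=2^j$ and $A_j=ZZ_j^\dagger$. Apply Theorem~\ref{thm:base} to $A_j^p$, with
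accuracy $1/20$ and failure probability $\eta_j=8^{j-T-1}\eta$. Call the result $U_j$.
\item Set $B_j=\mathrm{root}_p(U_j)$ and $Z_{j+1}=B_jZ_j$.
\end{enumerate}
Output $Z_{T+1}$.
\end{quote}

\begin{theorem}\label{thm:boot}
For $\eps\in(0,2)$ and $\eta\in(0,1)$, Algorithm~1 makes $O(d(d+\log(1/\eta))/\eps)$ queries
to $Z$. Its output satisfies $\Pr[D(Z_{T+1},Z)\le\eps]\ge1-\eta$ and
$\E[D(Z_{T+1},Z)^2]\le\eps^2/2$.
\end{theorem}

\begin{proof}
Each experiment in round $j$ costs $2^j$ queries, so the total is
\[
  \sum_{j=0}^T2^j\cdot O\bigl(d(d+\log(1/\eta)+T+1-j)\bigr)
  =O\bigl(2^Td(d+\log(1/\eta))\bigr),
\]
and $2^T\le30/\eps$.

Let $\delta_j=D(Z_j,Z)$. By invariance, $\delta_j=D(A_j,I)$ and $\delta_{j+1}=D(A_j,B_j)$.
Call round $j$ \emph{bad} if $D(U_j,A_j^{2^j})>1/20$. Whatever happened in earlier rounds,
this has probability at most $\eta_j$. Let $f$ be the first bad round, with $f=T+1$ if there
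is none. We claim that
\begin{equation}\label{eq:invariant}
  \delta_j\le2^{-j}/5\qquad\text{for }1\le j\le f.
\end{equation}
For $j=1$, the matrix $B_0$ equals $U_0$ up to a phase, so $\delta_1\le1/20$. Now suppose
that the claim holds for some $j<f$, and let $p=2^j$. By~\eqref{eq:power},
$D(U_j,I)\le\frac1{20}+p\delta_j\le\frac14$. Lemma~\ref{lem:key}(a) then gives
\[
  D(A_j,I)+D(B_j,I)\le\frac1p\Bigl(\frac15+\frac\pi4\Bigr)<\frac1p .
\]
So Lemma~\ref{lem:key}(b) applies, and
$\delta_{j+1}\le\frac2pD(A_j^p,U_j)\le\frac1{10p}=2^{-j-1}/5$. This
proves~\eqref{eq:invariant}. With probability at least $1-\sum_j\eta_j\ge1-\eta$ no round is
bad, and then $\delta_{T+1}\le\eps$.

For the second moment, Lemma~\ref{lem:key}(a) shows that every round, bad or not, moves the
estimate by $D(Z_{j+1},Z_j)=D(B_j,I)\le2\pi\cdot2^{-j}$. Also $\delta_f\le2\cdot2^{-f}$,
by~\eqref{eq:invariant} if $f\ge1$ and trivially if $f=0$. Hence
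\[
  \delta_{T+1}\le(2+4\pi)2^{-f}\le15\cdot2^{-f}.
\]
Since $\Pr[f=j]\le8^{j-T-1}$ for every $0\le j\le T+1$,
\[
  \E[\delta_{T+1}^2]\le225\sum_{j=0}^{T+1}8^{j-T-1}4^{-j}\le450\cdot4^{-T-1}\le\eps^2/2.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\eps\ge2$, output $I$. Otherwise draw independent Haar-random unitaries $L$ and $R$, and
run Algorithm~1 on the black box $Z'=LZR$. If it returns $V$, output
$\widehat Z=L^\dagger VR^\dagger$. Since $D(\widehat Z,Z)=D(V,Z')$, items~1 and~4 follow
from Theorem~\ref{thm:boot}, applied for each value of $L$ and $R$.

Each measured state has the form
\[
  C(LZRZ_j^\dagger)^pC'\ket0=(CL)\,\bigl(Z\cdot RZ_j^\dagger L\bigr)^p\,(L^\dagger C')\ket0,
\]
which proves item~2. An experiment with $p$ queries contains $p+2$ known unitaries, and each
can be synthesized from $\poly(d)$ gates after padding it with an identity block. The
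remaining classical work consists of Haar sampling (orthonormalizing a Gaussian matrix),
matrix arithmetic, and one diagonalization and two singular value decompositions per round.
This proves item~3.

Finally, $Z'$ is Haar-distributed conditioned on any value of $R$, so it is independent of
$R$. The law of $V$ depends on $L$ and $R$ only through $Z'$, so $Z'^\dagger V$ is also
independent of $R$. As $Z^\dagger\widehat Z=R(Z'^\dagger V)R^\dagger$,
Proposition~\ref{prop:mixing} and Theorem~\ref{thm:boot} give
\[
  \dnorm{\E[\calU(\widehat Z)]-\calU(Z)}
  =\dnorm{\E[\calU(Z^\dagger\widehat Z)]-\mathrm{id}}
  \le2\E[D(V,Z')^2]\le\eps^2,
\]
which is item~5.
\end{proof}

\section{Lower bound}

Fix $d\ge2$ and $0<\eps<1/8$, and put $r=6\eps<3/4$. The Hermitian $d\times d$ matrices $H$
with $H\ket0=0$ form a real vector space of dimension $n=(d-1)^2$.

\subsection{The hard instance}

\begin{proposition}\label{prop:packing}
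This space contains a finite set $\calN$ of at least $2^n$ matrices, each of norm at most
$r$, such that $D(e^{\ii H},e^{\ii H'})>2\eps$ for all distinct $H,H'\in\calN$.
\end{proposition}

\begin{proof}
Let $\calN$ be a maximal subset of the operator-norm ball of radius $r$ whose pairwise
distances are at least $r/2$. The balls of radius $r/2$ around its points cover the ball of
radius $r$, so comparing volumes gives $\abs\calN\ge2^n$.

Let $H,H'\in\calN$ be distinct. Telescoping gives
$\norm{H^k-H'^k}\le kr^{k-1}\norm{H-H'}$, so the sine series yields
\[
  \norm{\sin H-\sin H'}
  \ge\Bigl(1-\frac{r^2}{2!}-\frac{r^4}{4!}-\cdots\Bigr)\norm{H-H'}
  =(2-\cosh r)\norm{H-H'}\ge0.7\cdot3\eps .
\]
Taking the anti-Hermitian part of a matrix does not increase its norm, so
$\norm{e^{\ii H}-e^{\ii H'}}>2\eps$. Both unitaries fix $\ket0$, and
Proposition~\ref{prop:norms}(b) finishes the proof.
\end{proof}

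\subsection{Counting dimensions}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the algorithm on $Z=e^{\ii H}$ for $H\in\calN$. By Proposition~\ref{prop:packing}, a
successful output identifies $H$. All four types of query, and any adaptive choice among
them, have the form $e^{\ii G\otimes H}$, where $G$ is a Hermitian operator on the workspace
with eigenvalues in $\{0,\pm1\}$. After purifying the algorithm and deferring its
measurements, we may therefore write its final state as
\[
  \ket{\psi_H}=C_Qe^{\ii G_Q\otimes H}C_{Q-1}\cdots C_1e^{\ii G_1\otimes H}\ket{\psi},
\]
where the unit vector $\ket\psi$, the unitaries $C_t$, and the $G_t$ do not depend on $H$.
There are mutually orthogonal projectors $\Pi_H$ with $\norm{\Pi_H\ket{\psi_H}}^2\ge2/3$ for
every $H\in\calN$.

Expand the exponentials. The terms of total degree $k$ form a vector-valued homogeneous
polynomial in the $n$ real coordinates of $H$, whose norm is at most
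\[
  \sum_{k_1+\dots+k_Q=k}\ \prod_{t=1}^Q\frac{r^{k_t}}{k_t!}=\frac{(Qr)^k}{k!}.
\]
Let $K=\lfloor30Qr\rfloor$. For $k>K$ this bound is at most $(eQr/k)^k\le11^{-k}$, so the
terms of degree greater than $K$ have total norm at most $1/10$. The other terms lie in the
span of the coefficient vectors of the monomials of degree at most $K$. This subspace does
not depend on $H$ and has dimension at most $\binom{n+K}K$. Let $P$ project onto it. Then
$\norm{(I-P)\ket{\psi_H}}\le1/10$, and so
\[
  \binom{n+K}K\ge\Tr P\ge\sum_{H\in\calN}\Tr(\Pi_HP)
  \ge\sum_{H\in\calN}\norm{\Pi_HP\ket{\psi_H}}^2
  \ge2^n\Bigl(\sqrt{\tfrac23}-\tfrac1{10}\Bigr)^2>2^{n-1}.
\]
In particular, $K\ge1$. The binomial theorem gives $\binom{n+K}K2^{-K}\le(3/2)^{n+K}$, and
combining the two bounds yields $(4/3)^n<2\cdot3^K\le6^K$. Since $6<(4/3)^7$, we conclude
that $n<7K\le1260\,\eps Q$.
\end{proof}

\appendix

\section{Proofs of the preliminary facts}\label{app:deferred}

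In this appendix $X$ is an operator on the qudit and an ancilla with $\norm X_1\le1$, and
$d\times d$ matrices act as the identity on the ancilla.

\begin{proof}[Proof of Proposition~\ref{prop:norms}]
(a) Write $UXU^\dagger-VXV^\dagger=(U-V)XU^\dagger+VX(U-V)^\dagger$. Each term has trace
norm at most $\norm{U-V}$.

(b) By invariance we may take $V=I$. Choose unit vectors with $U\ket v=\ket v$ and
$U\ket u=\lambda\ket u$, where $\lambda$ is any eigenvalue of $U$. The map
$\calU(U)-\mathrm{id}$ sends $\kb uv$ to $(\lambda-1)\kb uv$, so
$\abs{\lambda-1}\le D(U,I)$. Since $U$ is normal, maximizing over $\lambda$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixing}]
Multiply $U$ by a phase, depending only on $U$, so that it has eigenvalue $1$. Put
$F=R(U-I)R^\dagger$. By Proposition~\ref{prop:norms}(b), $\norm F\le D(U,I)$. The matrix
$\E F$ commutes with every unitary, so it equals $aI$ for a scalar $a$. Since $I+F$ is
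unitary, $F+F^\dagger=-F^\dagger F$, and taking expectations gives
$\abs{a+\bar a}\le\E[\norm F^2]$. Therefore
\[
  \E[(I+F)X(I+F)^\dagger]-X=(a+\bar a)X+\E[FXF^\dagger]
\]
has trace norm at most $2\E[\norm F^2]\le2\E[D(U,I)^2]$.
\end{proof}

\end{document}
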